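# Online Participant Selection Is Polylogarithmically Competitive with Clairvoyant Planning in Strongly Convex Federated Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—Participant selection is usually driven by a surrogate for convergence, so its guarantees do not compare the trained model with the best one that the same resources could buy. We make this comparison for smooth convex local losses with a strongly convex sum and exact gradients. Availabilities, capacities and prices form an arbitrary oblivious sequence, revealed at the start of each round. We design an online algorithm that never exceeds the capacities or the total budget. At every time, one plus its worst-case convergence exponent is within a polylogarithmic factor of the exponent of any clairvoyant first-order planner. A planner knows the whole future and fixes per-round spending caps, within which it may select adaptively, randomize and train locally. Without a budget, this covers all clairvoyant first-order algorithms, and an explicit combinatorial formula gives the optimal exponent up to polylogarithmic terms. At high accuracy, the algorithm also uses every device a near-minimal number of times. With a budget, a logarithmic loss is unavoidable. Our optimality statements are worst-case over the dimension and assume that no device holds more than two thirds of the total smoothness.**

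## I. Introduction

Federated learning trains a model on data that stay on mobile devices. Each round consumes computation and bandwidth, so the server must choose which devices take part. Jin *et al.* [1] formulated this choice as an online problem: limit the cumulative resource usage, respect the server's capacity and preserve convergence, while availabilities and costs change unpredictably.

However, their analysis, like much later work, does not control the convergence that a selection actually produces. It sets the number of iterations by a formula that depends on the participants only through their worst local accuracy, and it compares against per-epoch optimizers of the resulting program. This leaves a basic question. *Can a server that does not see the future converge nearly as fast as one that does, with the same resources?*

Three difficulties stand in the way. First, the benchmark ranges over selection rules and training algorithms together, including accelerated and randomized ones. Second, participations have no additive value. A few random samples can speed up training greatly, while many contacts with the wrong devices achieve nothing. Third, the server cannot tell whether a device is about to vanish or to become cheap.

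Existing research addresses these issues separately. Selection rules for dynamic systems [2, 3] optimize an upper bound for one training method. Optimal methods and lower bounds for finite sums [4–7] assume that any device can be reached at any time. Online allocation with budgets [8–10] assumes additive rewards.

In this paper, we answer the question affirmatively, up to polylogarithmic factors, in the model of Section II. We first define the *search length* of an environment, which measures how well groups of devices can evade every feasible selection. We prove that it limits every clairvoyant planner, whatever local first-order training it performs.

Afterwards, we design an online algorithm with two components. The training component is an accelerated method that requests gradient estimates at many accuracies. The selection component serves each request greedily under a price threshold. The key fact is that *whenever the greedy rule is slow, the devices it has not reached form a hard instance for the planner*. No forecast is therefore needed.

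Section II gives the model, Section III the algorithm and Section IV the guarantees. Section V works out examples, Section VI reviews related work, and Section VII concludes.

## II. System Model and Problem Formulation

### A. System Model

**Devices and Losses:** Device $i\in\mathcal N=\{1,\dots,N\}$, $N\ge2$, holds a convex function $f_i:\mathbb R^d\to\mathbb R$ with an $L_i$-Lipschitz gradient, $L_i>0$. The loss $F=\sum_i f_i$ is $\mu$-strongly convex with minimizer $x^*$. We call $(f_i)$ an *instance* and write $\Delta(x)=F(x)-F(x^*)$. No similarity between devices is assumed.

The *weight* of a set $U$ is $L(U)=\sum_{i\in U}L_i$. Let $L=L(\mathcal N)$, $L_{\min}=\min_iL_i$ and $\kappa=L/\mu\ge4$. The server knows $\mu$ and the $L_i$.

**Environment:** Round $t$ has a capacity $m_t\in\{0,\dots,N\}$ and prices $c_{t,i}\in[0,\infty]$. A price is the resource cost of one participation, and $c_{t,i}=\infty$ means that $i$ is unavailable. The sequence $(m_t,c_t)_{t\ge1}$ is arbitrary but fixed before training.

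**Training:** In round $t$ the server selects a set $S_t$ of available devices and sends each of them a message. A selected device makes up to $q$ adaptive queries to $(f_i,\nabla f_i)$ and may return all the answers. Here $q$ is any finite number chosen by the algorithm, independently of $d$. Queries are the only access to the losses. The server then outputs a model $x_t$.

### B. Problem Formulation

Given a budget $B\in(0,\infty]$, we want $\Delta(x_T)$ to be small subject to
$$|S_t|\le m_t\quad\forall t,\qquad\sum_t\sum_{i\in S_t}c_{t,i}\le B.\tag{1}$$

An *online algorithm* sees $(m_t,c_t)$ at the start of round $t$. It knows neither the later rounds nor $T$.

A *planner* knows $T$ and the entire environment. From these it fixes a *plan* $b=(b_1,\dots,b_T)$ with $b_t\in[0,\infty]$ and $\sum_tb_t\le B$, and it spends at most $b_t$ in round $t$. It is otherwise an arbitrary randomized adaptive algorithm that obeys (1). Every offline choice of $S_1,\dots,S_T$ satisfying (1), combined with any training method, is a planner. When $B=\infty$, every algorithm is a planner.

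Unlike [1], we keep the losses fixed and reveal the current prices before selection. On the other hand, we let the environment change in every iteration and enforce (1) exactly.

## III. Online Algorithm Design

Throughout, let
$$\psi(\omega)=\operatorname{arsinh}\sqrt{\mu/\omega}.$$
Let $K$ be the least nonnegative integer with $2^K\ge60(K+1)^2\sqrt\kappa$. Table I lists the other parameters. Since $H\le120K^2\sqrt\kappa$ and $K=O(\log\kappa)$, we have
$$\Psi=O\big(\log^3\kappa+\log(1+\mu/L_{\min})\big).$$

TABLE I: Parameters

| Symbol | Role |
|---|---|
| $H=2^K,\ n=K+1$ | Steps and levels in a stage |
| $a=1/(12n\sqrt\kappa),\ \eta=a/\mu$ | Step sizes |
| $\omega_k=L/(2\cdot4^k)$ | Accuracy of level $k$ |
| $k_i=\min\{k\ge1:L_i>\omega_k\}$ | Level of device $i$ |
| $\lambda=1+\log_2N$ | Bound on the phases of a pass |
| $\Psi=\psi(L_{\min})+2\sum_{k=1}^{K-1}2^{K-k}\psi(\omega_k)$ | Sum of $\psi$ over a stage's passes |
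| $\beta_\tau=B/(8\lambda\Psi\tau\log_2^2(2\tau))$ | Price scale of stage $\tau$ |

### A. Online Selection Algorithm

A *pass* estimates a sum of replies over a set $U$ of devices. It receives an accuracy $\omega$ and probabilities $p_i$, and we write $p(U)=\sum_{i\in U}p_i$. There are two kinds:

- In an *exact* pass, $p_i=1$ and $L_i\ge\omega$ for all $i\in U$.
- In a *sampled* pass, $p_i=L_i/(2\omega)\le1/2$ for all $i\in U$.

The pass packs affordable devices into *strata* as they appear and selects at most one device per stratum. Its price threshold rises as the pending set shrinks. A sampled pass abandons the last few devices instead of waiting for them.

```
Algorithm 1  Pass(U, p, ω) in stage τ
θ = β_τ ψ(ω).  Open a stratum: φ = 0, ξ uniform in [0,1).
while p(U) ≥ 1 do
    Start the next round t.  Set P_t = p(U), S_t = ∅.
    while some available i ∈ U has c_{t,i} ≤ θ/P_t, and
          fewer than m_t strata were closed in this round do
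        Remove the smallest such i from U.
        If φ ≤ ξ < φ + p_i, add i to S_t.
        φ = φ + p_i.
        If φ ≥ 1/2, close the stratum and open a new one.
    Collect the reply u_i of each i ∈ S_t.
Return the sum of u_i/p_i over all selected devices.
```

The pending sets, the strata and the duration of a pass do not depend on the losses or on the random draws.

### B. Multi-Level Training Algorithm

Training runs in stages of $H$ steps. A *block* of level $k\in\{0,\dots,K\}$ is a set $\{(s-1)2^k+1,\dots,s2^k\}$ inside the *root* $R=\{1,\dots,H\}$. The left and right halves of a block $Q$ are $Q^-$ and $Q^+$. Its *predecessor* $\pi(Q)$ is the largest block ending just before $Q$ starts, or $\{0\}$ if $Q$ starts at 1. Thus
$$\pi(Q^-)=\pi(Q),\qquad\pi(Q^+)=Q^-.\tag{2}$$

We write $y_Q$ and $z_Q$ for the averages of the iterates $y_j,z_j$ over $Q$. The vector $\hat{\mathbf g}_Q$ estimates the average of $\nabla F(y_j)$ over $Q$. Each level $k$ keeps two anchors $Y_k,Z_k$.

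**Algorithm 2.** Start from $w=0$ and run the following for stages $\tau=1,2,\dots$. The output after each round is the current $w$.

1. Set $y_0$ and all anchors to $w$. Collect $G_{i,\{0\}}=\nabla f_i(w)$ by an exact pass on $\mathcal N$ with accuracy $L_{\min}$. Set $\hat{\mathbf g}_{\{0\}}=\nabla F(w)$.
2. For $j=1,\dots,H$, set $\hat{\mathbf g}_{\{j\}}=\hat{\mathbf g}_{\pi(\{j\})}$ and solve for $z_j$ and then $y_j$:
$$\sum_{k=0}^K2^{-k}(Z_k-z_j)=\eta\hat{\mathbf g}_{\{j\}},\qquad\sum_{k=0}^K2^{-k}(y_j-Y_k)=a(z_j-y_j).\tag{3}$$
Set $Y_0=y_j$ and $Z_0=z_j$. Then treat each block $Q$ ending at $j$ whose level satisfies $1\le k<K$, in increasing order of level:
   - Run an exact pass on $\{i:k_i=k\}$ with accuracy $\omega_k$. The reply is $G_{i,Q}=\nabla f_i(y_{j'})$, with $j'$ uniform in $Q$.
   - For $k_i<k$, set $G_{i,Q}=(G_{i,Q^-}+G_{i,Q^+})/2$.
   - Run a sampled pass on $\{i:k_i>k\}$ with accuracy $\omega_k$. The reply is $\nabla f_i(y_{j'})-\nabla f_i(y_{j''})$, with $j'$ uniform in $Q$ and $j''$ uniform in $\pi(Q)$. Call the result $\mathbf h$.
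   - Set $\hat{\mathbf g}_Q=\hat{\mathbf g}_{\pi(Q)}+\mathbf h+\sum_{i:k_i\le k}(G_{i,Q}-G_{i,\pi(Q)})$.
   - Set $Y_k=y_Q$ and $Z_k=z_Q-\eta\chi_Q$, where $\chi_Q=|Q|\big(\hat{\mathbf g}_Q-\tfrac12\hat{\mathbf g}_{Q^-}-\tfrac12\hat{\mathbf g}_{Q^+}\big)$.
3. Set $w=y_R$.

All random draws are independent, including across devices. Each participation computes at most two gradients and uploads one vector. The correction $\chi_Q$ replaces two rough estimates, after they have been used, by one more accurate estimate.

## IV. Performance Analysis

### A. Performance Metrics

**Convergence Exponent:** The exponent of an algorithm in a given environment is
$$\mathcal E_T=-\ln\sup\frac{\mathbb E\,\Delta(x_T)}{\Delta(0)},$$
where the supremum is over all dimensions and all instances with $\Delta(0)>0$. Let $\mathcal E_T^*$ be the supremum of $\mathcal E_T$ over all planners.

**Search Length:** Fix a plan $b$. Let $r_t(U)$ be the largest number of available devices of $U$ that can be selected in round $t$ within $m_t$ and $b_t$. An interval $W$ of rounds *conceals* the weight $\omega>0$ if there are $g\ge1$ disjoint groups of devices, each of weight at least $\omega$, whose union $U$ satisfies
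$$\sum_{t\in W,\ t<\max W}r_t(U)\le g/4.$$
In that case, any selection misses most groups before the last round of $W$. A single round always conceals $L$. The search length is
$$\Phi_T(b)=\min\sum_j\psi(\omega_j),$$
where the minimum is over partitions of $\{1,\dots,T\}$ into intervals $W_j$ and weights $\omega_j$ concealed by $W_j$.

### B. Competitive Analysis

**Roadmap:** Lemmas 1 and 2 show that the algorithm is feasible and that each stage halves the error. Lemma 3 shows that it completes many stages if some plan has a large search length. Theorem 1 bounds every planner by its search length, and Theorem 2 combines these facts. Theorems 3 and 4 concern resource usage and the need for a logarithmic loss.

Below, $C$ denotes absolute constants. The number $\tau_T$ of stages completed within $T$ rounds is determined by the environment.

**Lemma 1.** *Algorithm 2 always satisfies (1). A completed exact pass selects every device of $U$. A completed sampled pass with independent replies $u_i$ returns $\mathbf h$ with*
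$$\mathbb E\Big\|\mathbf h-\sum_{i\in U}\mathbb Eu_i\Big\|^2\le2\omega\sum_{i\in U}\frac{\mathbb E\|u_i\|^2}{L_i}.$$

*Proof.* See Appendix A. □

**Lemma 2.** *Algorithm 2 satisfies $\mathbb E\Delta(x_T)\le2^{-\tau_T}\Delta(0)$.*

*Proof.* See Appendix B. □

**Lemma 3.** *For every $T$ and every plan $b$,*
$$\Phi_T(b)\le\lambda\Psi(\tau_T+1)\big(25+128\log_2^2(2\tau_T+2)\big).$$
*If $B=\infty$, the last factor can be replaced by 25.*

*Proof.* See Appendix C. □

**Assumption 1.** $\max_iL_i\le2L/3$.

This is used only for lower bounds. It excludes the case in which one device could solve nearly the whole problem locally.

**Theorem 1.** *Under Assumption 1, every planner with plan $b$ has exponent at most $C(\Phi_T(b)+1)\log\kappa$.*

*Proof.* See Appendices D and E. □

**Theorem 2 (main result).** *Under Assumption 1, for every environment, budget and $T$, the exponent $\mathcal E_T$ of Algorithm 2 satisfies*
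$$\mathcal E_T^*\le C\Lambda\,(\mathcal E_T+1)\log^2(\mathcal E_T+2),$$
*where*
$$\Lambda=\log N\cdot\log\kappa\cdot\big(\log^3\kappa+\log(1+\mu/L_{\min})\big).$$
*If $B=\infty$, the factor $\log^2(\mathcal E_T+2)$ can be removed.*

*Proof.* Insert Lemma 3 into Theorem 1, and use $\tau_T\ln2\le\mathcal E_T$ from Lemma 2. □

The factor $\Lambda$ does not depend on the horizon, the capacities, the range of prices or the length of any absence. The same three statements also characterize the optimum when there is no budget.

**Corollary 1.** *Let Assumption 1 hold, let $B=\infty$, and let $\Phi_T$ be the search length of the plan $b_t\equiv\infty$. Then*
$$\frac{\Phi_T}{C\lambda\Psi}-1\le\mathcal E_T\le\mathcal E_T^*\le C(\Phi_T+1)\log\kappa.$$

**Theorem 3.** *(a) In each stage, Algorithm 2 selects device $i$ at most $C(1+\sqrt{L_i/\mu}\,\log^2\kappa)$ times in expectation.*

*(b) Let Assumption 1 hold and let $\varepsilon\le(128N\kappa)^{-2}$. Take any environment and any algorithm with $\mathcal E_T\ge\ln(1/\varepsilon)$, whether or not it follows a plan. Let $N_i$ count its selections of device $i$ up to round $T$. For all finite $c_1,\dots,c_N\ge0$, some instance has*
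$$\mathbb E\sum_ic_iN_i\ge\frac14\sum_ic_i\Big\lfloor\frac{\ln(1/\varepsilon)}{48\psi(L_i)}\Big\rfloor.$$

*Proof.* See Appendix F. □

Suppose also that $\ln(1/\varepsilon)\ge48\psi(L_{\min})$, and stop Algorithm 2 after $\lceil\log_2(1/\varepsilon)\rceil$ stages. Its expected cost is then optimal within a factor $O(\log^2\kappa+\psi(L_{\min}))$ for all time-invariant prices simultaneously. This holds even against an algorithm that can reach every device in every round.

**Theorem 4.** *Let $N=2$, $L_1=L_2$, $\kappa=4$ and $B=1$. For every online algorithm, there are environments and times $T$, with $\mathcal E_T^*$ arbitrarily large, at which $\mathcal E_T\le C\mathcal E_T^*/\log\mathcal E_T^*$.*

*Proof.* See Appendix G. □

## V. Examples

Both examples have $L_i=L/N$.

**A Static System:** Let all devices be available, with capacity $m$ and no budget. An interval of $h+1\ge2$ rounds conceals a weight of order $L/(hm)$ if $4hm\le N$, and nothing otherwise. Up to logarithmic factors, Corollary 1 gives $\sqrt\kappa+(N+\sqrt{N\kappa})/m$ rounds per unit of exponent. This is the known accelerated mini-batch complexity [4].

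**Two Time Zones:** Split the devices into two equal zones and let $m_t=N$. On each of $D$ days, one zone is free and the other costs 1 per participation. The zones swap roles daily. The budget is $sD$ for an integer $1\le s\le\min\{N,\kappa\}$, and each day has at least $s$ rounds.

Consider first any selection sequence fixed in advance, and regard its unselected devices as unavailable. End an interval at the end of each day, and also whenever its purchases exceed $N/4$. This gives at most $5D$ intervals, each concealing $L/4$. By Theorem 1, the exponent is $O((1+D/\sqrt\kappa)\log\kappa)$ for any training method.

Now consider a plan that allows one purchase in each of $s$ rounds per day. An interval conceals nothing if its non-final rounds meet two days. Otherwise it has $x\le s$ paid non-final rounds and conceals at most $L/(x+1)$, so it contributes $\Omega((x+1)/\sqrt{s\kappa})$. Summing gives $\Phi_T(b)=\Omega(D\sqrt{s/\kappa})$.

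For $D\ge\sqrt\kappa$, Lemmas 2 and 3 therefore show that the online algorithm gains a factor $\sqrt s$, up to logarithms, over *every* selection sequence computed offline. This holds even when the daily budget is far below the cost of contacting one zone.

## VI. Related Work

We group prior research into three categories.

**Participant Selection:** Jin *et al.* [1] study dynamic regret and fit for a resource-minimization program. Ribero *et al.* [2] learn participation rates under Markov availability and capacities, minimizing a variance bound. Perazzone *et al.* [3] apply Lyapunov control to a convergence bound. Gu *et al.* [11] allow arbitrary unavailability, but do not choose the participants.

Several of these works allow stochastic gradients or nonconvex losses, which we do not. They do not compare against all selection and training algorithms in the same environment.

**Finite-Sum Optimization:** Katyusha [4] and the method of Lan and Zhou [5] give accelerated rates with unrestricted access to the components. Our anchors build on Katyusha's negative momentum and on gradient sliding [12]. Our estimates are related to nested variance reduction [13], and our strata to clustered sampling [14].

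The hard instances descend from Nesterov's chain [15]. We use the alternating ownership of Arjevani and Shamir [16], and random rotations with flat regions as in Woodworth and Srebro [6]. The closest lower bound is that of Wang [7], who hides the links of a chain at random clients. It treats zero-respecting algorithms under Hessian similarity, a constant capacity and full availability. Our chain is fitted to an arbitrary environment, using groups produced by the online algorithm itself.

**Online Allocation with Budgets:** Logarithmic competitive ratios are classical in one-way trading [8] and adversarial bandits with knapsacks [9]. Theorem 4 adapts their geometric price sequences. Benchmarks based on spending patterns appear in [10]. These works have additive rewards, whereas the value of a participation here depends on which other devices are reached and when.

## VII. Conclusion

For smooth, strongly convex federated learning with no dominant device, one online rule is polylogarithmically competitive with clairvoyant planning under arbitrary oblivious availabilities, capacities and prices. Our constants and logarithmic powers are not optimized, and we make no empirical claim. For finite budgets and time-varying prices, the benchmark fixes its spending caps in advance. Competing with algorithms that also randomize or adapt those caps remains open, as do stochastic gradients and drifting losses.

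## Appendix

### A. Proof of Lemma 1

A round adds devices to at most $m_t$ strata, and each stratum yields at most one selection. Hence $|S_t|\le m_t$.

Number the nonempty strata of a pass backward, $s=1,2,\dots$. There are at most $N$ of them. When stratum $s$ receives a device, the devices of strata $2,\dots,s-1$ are still pending, and each of these strata has mass at least $1/2$. Thus $P_t\ge\max\{1,(s-2)/2\}\ge s/4$, and the pass spends at most $\sum_{s\le N}4\theta/s\le4\lambda\theta$.

Stage $\tau$ therefore spends at most $4\lambda\Psi\beta_\tau=B/(2\tau\log_2^2(2\tau))$. Grouping $\tau$ into dyadic ranges bounds the total by $(B/2)\sum_{j\ge1}j^{-2}\le B$.

The fill $\varphi$ never exceeds 1, so each removed device is selected with probability exactly $p_i$. An exact pass ends only when $U$ is empty.

In a sampled pass, the strata contribute independently, and each has at most one nonzero term. The variance of $\mathbf h$ is thus at most the sum of $\mathbb E\|u_i\|^2/p_i=2\omega\mathbb E\|u_i\|^2/L_i$ over the removed devices. The abandoned set $U'$ has $L(U')<2\omega$. By Cauchy–Schwarz, the squared bias is at most $2\omega\sum_{i\in U'}\|\mathbb Eu_i\|^2/L_i$. Adding the two bounds completes the proof. □

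### B. Proof of Lemma 2

Condition on the starting point $w$ of a completed stage. Let $\mathbf g_j=\nabla F(y_j)$, and let $\mathbf g_Q$ be its average over $Q$. Define
$$\Delta_0=\Delta(w),\quad\Delta_1=\operatorname{avg}_{j\in R}\Delta(y_j),\quad J_Q=\operatorname{avg}_{j\in Q}F(y_j)-F(y_Q)\ge0,\quad J=\sum_QJ_Q.$$
By convexity, it suffices to show $\mathbb E\Delta_1\le\Delta_0/2$.

For the analysis only, set $\hat{\mathbf g}_R=\mathbf g_R$ and define $\chi_R$ accordingly. Set $\chi_Q=0$ for singletons. Finally, put
$$e_Q=\hat{\mathbf g}_Q-\mathbf g_Q,\quad\nu_Q=e_Q-e_{\pi(Q)},\quad X=\sum_Q|Q|^2\|\nu_Q\|^2,\quad M=\sum_{j=1}^H\langle\mathbf g_j,z_j-x^*\rangle.$$
Note that $e_{\{0\}}=e_R=\nu_R=0$.

**Step 1: the $y$-iterates.** Convexity and (3) give
$$\sum_k2^{-k}\big(F(y_j)-F(Y_k)\big)+a\Delta(y_j)\le a\langle\mathbf g_j,z_j-x^*\rangle.$$
Sum over $j$. Within a block of level $k$, the anchor $Y_k$ is the average over the previous block of that level, or $w$ for the first block. The terms of level $k$ therefore telescope to at least $\sum_{Q\text{ of level }k}J_Q-\Delta_0$. Hence
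$$J+aH\Delta_1\le n\Delta_0+aM.\tag{4}$$

**Step 2: the $z$-iterates.** Let $V_Q=\operatorname{avg}_{j\in Q}\|z_j-z_Q\|^2$. Let $Z$ be the anchor of $Q$'s level during $Q$, and let $Z'=z_Q-\eta\chi_Q$ be the next one. Expanding squares gives
$$\operatorname{avg}_{j\in Q}\langle Z-z_j,z_j-x^*\rangle+\eta\langle\chi_Q,z_Q-x^*\rangle\le\tfrac12\big(\|Z-x^*\|^2-\|Z'-x^*\|^2-V_Q+\eta^2\|\chi_Q\|^2\big).$$
Define
$$\hat M=\sum_j\langle\hat{\mathbf g}_{\{j\}},z_j-x^*\rangle+\sum_Q\langle\chi_Q,z_Q-x^*\rangle.$$
Summing over all blocks and using (3), we obtain
$$\eta\hat M\le\frac n2\|w-x^*\|^2-\frac12\sum_QV_Q+\frac{\eta^2}2\sum_Q\|\chi_Q\|^2.\tag{5}$$

For $|Q|\ge2$, (2) gives
$$\chi_Q=|Q|\big(e_Q-\tfrac12e_{Q^-}-\tfrac12e_{Q^+}\big)=|Q|\nu_Q-2|Q^-|\nu_{Q^-}-|Q^+|\nu_{Q^+}.$$
Each block occurs in at most two such expressions, so Cauchy–Schwarz yields $\sum_Q\|\chi_Q\|^2\le12X$.

In $\hat M-M$, the error $e_Q$ of a non-root block is paired with $|Q|(z_Q-z_{\mathrm{parent}(Q)})$. Combining siblings, and using $\|z_{Q^+}-z_Q\|^2\le V_Q$, we get
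$$|\hat M-M|=\Big|\sum_{|Q|\ge2}|Q^+|\langle\nu_{Q^+},z_{Q^+}-z_Q\rangle\Big|\le\frac1{2\eta}\sum_QV_Q+\frac\eta2X.$$
Together with (5), $\|w-x^*\|^2\le2\Delta_0/\mu$ and $a=\eta\mu$, this gives $aM\le n\Delta_0+7a\eta X$. Then (4) becomes
$$J+aH\Delta_1\le2n\Delta_0+7a\eta X.\tag{6}$$

**Step 3: gradient differences.** Let $\Gamma(y)=(\nabla f_i(y)/\sqrt{L_i})_{i\in\mathcal N}$. Let $\Gamma_Q$ and $\sigma_Q^2$ be the mean and variance of $\Gamma(y_j)$ over $j\in Q$. The standard inequality for smooth convex functions [15, Theorem 2.1.5], summed over devices, reads
$$\|\Gamma(y)-\Gamma(x)\|^2\le2\big(F(y)-F(x)-\langle\nabla F(x),y-x\rangle\big).$$
Taking $x=y_Q$ gives $\sigma_Q^2\le2J_Q$. Taking $x=x^*$ gives $\|\Gamma_R-\Gamma(w)\|^2\le4(\Delta_0+\Delta_1)$. For $Q\ne R$, define
$$D_Q=\operatorname{avg}_{j'\in Q,\ j''\in\pi(Q)}\|\Gamma(y_{j'})-\Gamma(y_{j''})\|^2=\|\Gamma_Q-\Gamma_{\pi(Q)}\|^2+\sigma_Q^2+\sigma_{\pi(Q)}^2.$$
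We use the bounds $\|\Gamma_{Q^\pm}-\Gamma_Q\|\le\sigma_Q$ and $\sigma_{Q^\pm}^2\le2\sigma_Q^2$.

Fix $j\ge2$, and let $A$ be the block whose right half starts at $j$. The blocks starting at $j$ are nested, number at most $K$, and all have predecessor $A^-$. Let $s_j$ be $\sigma_A^2$ plus the sum of their variances. For each such block $Q$,
$$\|\Gamma_Q-\Gamma_{A^-}\|\le2\sigma_A+\sum_{Q\subsetneq Q'\subseteq A^+}\sigma_{Q'}.$$
Cauchy–Schwarz then gives $D_Q\le(K+3)s_j+2s_j$.

For $j=1$, let $s_1$ be $4(\Delta_0+\Delta_1)$ plus the variances of all blocks starting at 1. Passing through $\Gamma_R$ in the same way gives $D_Q\le(K+2)s_1$.

Each variance occurs at most twice in $\sum_js_j$. Therefore
$$\sum_{Q\ne R}D_Q\le4K(K+5)(J+\Delta_0+\Delta_1)\le8n^2(J+\Delta_0+\Delta_1).\tag{7}$$

**Step 4: estimation errors.** For a singleton, $\nu_Q=\mathbf g_{\pi(Q)}-\mathbf g_Q$, so $\|\nu_Q\|^2\le LD_Q$ by Cauchy–Schwarz.

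For a block of level $1\le k<K$, write $\nu_Q=\nu'_Q+\nu''_Q$, where $\nu'_Q$ is the error of the sampled pass. Lemma 1, applied conditionally on the past, gives
$$|Q|^2\,\mathbb E\|\nu'_Q\|^2\le4^k\cdot2\omega_k\,\mathbb ED_Q=L\,\mathbb ED_Q.$$

The remainder $\nu''_Q$ is a linear combination of the errors
$$\epsilon_{i,A}=G_{i,A}-\operatorname{avg}_{j\in A}\nabla f_i(y_j),\qquad A\text{ of level }k_i.$$
Each of these has mean zero given all earlier draws, so they are mutually orthogonal in $L^2$.

The coefficient of $\epsilon_{i,A}$ in $|Q|\nu''_Q$ has magnitude at most $|A|$ if $A\subseteq Q$, and at most $|A||Q|/|\pi(Q)|$ if $A\subseteq\pi(Q)$. Otherwise it is zero. At most $K$ non-root blocks contain $A$. Blocks sharing a predecessor block have distinct sizes, none larger than that predecessor. Hence the squared coefficients sum to at most $(1+\frac43)K|A|^2$.

By the definition of $k_i$, we have $|A|^2=4^{k_i}\le4L/L_i$. Also $\sum_i\mathbb E\|\epsilon_{i,A}\|^2/L_i\le\mathbb E\sigma_A^2\le2\mathbb EJ_A$. It follows that
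$$\sum_Q|Q|^2\,\mathbb E\|\nu''_Q\|^2\le19KL\,\mathbb EJ.$$
Combining these bounds with (7), and using $n\ge10$, we obtain
$$\mathbb EX\le(16n^2+38K)L\,\mathbb E(J+\Delta_0+\Delta_1)\le20n^2L\,\mathbb E(J+\Delta_0+\Delta_1).$$

Finally, $7a\eta\cdot20n^2L=140/144<1$. So (6) gives $(aH-1)\mathbb E\Delta_1\le(2n+1)\Delta_0$. Since $aH\ge5n$, we conclude that $\mathbb E\Delta_1\le\Delta_0/2$. □

### C. Proof of Lemma 3

Each of the rounds $1,\dots,T$ belongs to a pass of some stage $\tau\le\tau_T+1$. Truncate the last pass at $T$. Split each pass into at most $\lambda$ *phases* according to the value of $\lfloor\log_2P_t\rfloor$.

Consider a phase $W$ of a pass with accuracy $\omega$, and suppose that $P\le P_t<2P$ on $W$, where $P\ge1$. Let $U$ be the pending set at the start of the last round of $W$.

The set $U$ contains $g\ge P/2$ disjoint groups of weight at least $\omega$. For an exact pass, take singletons. For a sampled pass, greedily form groups with $p$-mass in $[1/2,1)$, leaving a remainder of mass below $1/2$.

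Let $t$ be a non-final round of $W$. Its inner loop stopped for one of two reasons:

- It closed $m_t$ strata. Then $r_t(U)$ is at most the number of strata closed in round $t$.
- Every available pending device cost more than $\theta/(2P)$. Then $r_t(U)\le2Pb_t/\theta$. If $B=\infty$, no pending device was available, and $r_t(U)=0$.

The non-final rounds remove mass less than $P$, so they close at most $2P+1\le3P$ strata. With $b(W)=\sum_{t\in W}b_t$, we get
$$\sum_{t\in W,\ t<\max W}r_t(U)\le3P+2Pb(W)/\theta.$$

Now cut $W$ greedily, ending an interval as soon as its sum of $r_t(U)$ exceeds $g/4\ge P/8$, or when $W$ ends. Every resulting interval conceals $\omega$, and there are at most $25+16b(W)/\theta$ of them. Since $\theta=\beta_\tau\psi(\omega)$, they contribute at most $25\psi(\omega)+16b(W)/\beta_\tau$ to the search length.

Summing over all phases, and using that $\beta_\tau$ decreases, gives
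$$\Phi_T(b)\le25\lambda\Psi(\tau_T+1)+16B/\beta_{\tau_T+1}.$$
The last term is absent if $B=\infty$. Substituting $\beta_{\tau_T+1}$ proves the lemma. □

### D. A Reduction to a Search Game

A *chain* is a sequence of links $\ell=1,\dots,M$. Link $\ell$ has a fixed parameter $\omega^\ell>0$ and a possibly random *owner* $O_\ell\subseteq\mathcal N$. We require $L(O_\ell)\ge\omega^\ell/3$ and $O_\ell\cap O_{\ell+1}=\emptyset$. The *length* of the chain is $\rho=\sum_\ell\psi(\omega^\ell)$.

In the *search game* on a collection of chains, a player selects a set $S_t$ in each round. In each chain, the first uncrossed link becomes crossed if $S_t$ meets its owner. The player observes only the crossings and the owners of crossed links. A chain is *finished* when all its links are crossed.

**Lemma 4.** *Fix $n_c$ chains, a horizon $T$, an algorithm and $\zeta>0$. There are a random instance and a coupled randomized player with the following properties. The player obeys the algorithm's selection constraints. Except with probability $\zeta$, it selects the same sets as the algorithm up to round $T$. For each chain, of length $\rho$, and each $t\le T$,*
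$$e^{-\mathcal E_t}\ge\frac{e^{-12\rho}}{16n_c\kappa}\Big(\tfrac12\Pr[\text{the chain is unfinished after round }t]-\zeta\Big).\tag{8}$$

*Proof.* **The instance.** Assign to all links of all chains uniformly random orthonormal vectors $v_\ell\in\mathbb R^d$, independently of the owners. Within a chain, set
$$\delta_\ell=6\psi(\omega^\ell),\qquad s_\ell=\tanh(\delta_\ell/2),\qquad s_{M+1}=1,\qquad\alpha_\ell=s_\ell+s_{\ell+1},$$
$$u_0=1,\qquad u_\ell(x)=\frac{\langle v_\ell,x\rangle}{\sqrt{\alpha_\ell}},\qquad A_\ell(x)=\frac{u_{\ell-1}(x)-u_\ell(x)}{\sqrt{\sinh\delta_\ell}}.$$
Since $\sinh3y\ge3\sinh y$ for $y\ge0$,
$$\|\nabla A_\ell\|^2\le\frac2{s_\ell\sinh\delta_\ell}=\frac1{\sinh^2(\delta_\ell/2)}\le\frac{\omega^\ell}{9\mu}.$$
With $r(x)=\sqrt{1+\|x\|^2}$ and constants $C_1,\gamma>0$ chosen below, define
$$f_i(x)=\frac{\mu L_i}2\Big[\frac{1+C_1\gamma}L\|x\|^2+\sum_{\ell:\,i\in O_\ell}\frac{(A_\ell(x)-\gamma r(x))_+^2}{L(O_\ell)}\Big],\tag{9}$$
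where the sum runs over all chains.

No device owns consecutive links, so the vectors $\nabla A_\ell$ in (9) are orthogonal. At $\gamma=0$, the smoothness constant of $f_i$ is therefore at most $L_i/4+L_i/3$.

Where $h=A_\ell-\gamma r$ is positive, the Hessian of $h^2/2$ is $\nabla h\nabla h^\top-\gamma h\nabla^2r$. We have $\|\nabla r\|\le1$, $\|\nabla^2r\|\le1/r$ and $h=O(r)$. So this Hessian is within $O(\gamma)$ of $\nabla A_\ell\nabla A_\ell^\top$, uniformly in $x$ and $d$. The function $h_+^2$ has a locally Lipschitz gradient, so Hessian bounds that hold almost everywhere suffice. For a large enough $C_1$ and all small $\gamma$, each $f_i$ is thus $L_i$-smooth and $(\mu L_i/L)$-strongly convex.

**The minimizer.** The sum $F$ does not depend on the owners. By symmetry, $x^*$ lies in the span of the $v_\ell$. Its coordinates do not depend on these vectors or on $d$, and they are continuous at $\gamma=0$.

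At $\gamma=0$, the minimizer has $u_\ell=\exp(-\delta_1-\dots-\delta_\ell)$. Indeed, all $A_\ell$ are positive at this point, and
$$\mu^{-1}\,\partial F/\partial u_\ell=u_\ell\big[\alpha_\ell-(1+s_\ell)+(1-s_{\ell+1})\big]=0.$$
Multiplying the stationarity equations by $u_\ell$ and summing gives $\sum_\ell\alpha_\ell u_\ell^2+\sum_\ell A_\ell^2=1-s_1\le1$ for each chain.

We can therefore fix a small $\gamma$ for which $\|x^*\|^2\le4n_c$ and, for each chain, $\langle v_M,x^*\rangle\ge e^{-6\rho}/2$. In particular, $0<\Delta(0)\le2n_cL$.

**The player.** We may assume that the algorithm is defined, and obeys its constraints, on every transcript. The player draws the vectors $v_\ell$ and the algorithm's coins, and simulates the algorithm. It answers queries by (9), keeping only the links crossed up to and including the current round. This uses only owners that it has observed.

Suppose that a link $\ell$ owned by a selected device $i$ is omitted. Then $\ell\ge2$ and link $\ell-1$ was not crossed in an earlier round, since otherwise $\ell$ would be crossed now. Moreover, $i$ does not own link $\ell-1$.

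A simulated query $x$ of device $i$ is determined by the owners, the coins, and the vectors of links that were crossed earlier or are crossed now and owned by $i$. Conditionally on these, each of $v_{\ell-1}$ and $v_\ell$ is uniform on the unit sphere of a subspace of dimension at least $d-M_{\rm tot}$, where $M_{\rm tot}$ counts all links. Its squared inner product with $x$ has conditional mean at most $\|x\|^2/(d-M_{\rm tot})$.

There are at most $TNq$ queries. For large $d$, Markov's inequality and a union bound show that, except with probability $\zeta$, every omitted link has $A_\ell(x)<\gamma r(x)$ at every query. On this event all simulated answers are correct, so the simulated and real runs coincide.

**The error.** If a chain is unfinished after round $t$, replacing its last vector $v_M$ by $-v_M$ leaves the simulation up to round $t$ unchanged. It moves $x^*$ by at least $e^{-6\rho}$. So, given that the chain is unfinished, the simulated output is at distance at least $e^{-6\rho}/2$ from $x^*$ with probability at least $1/2$. Strong convexity gives
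$$\mathbb E\Delta(x_t)\ge\frac\mu8e^{-12\rho}\big(\tfrac12\Pr[\text{unfinished}]-\zeta\big).$$
Some fixed instance attains at least this average. Dividing by $\Delta(0)\le2n_cL$ proves (8). □

### E. Proof of Theorem 1

By Assumption 1, the devices split into two *sides*, each of weight at least $L/3$. To form one side, take a single device of weight at least $L/3$ if there is one. Otherwise, add devices until the weight first reaches $L/3$.

Take intervals $W_j$ and weights $\omega_j$ attaining $\Phi=\Phi_T(b)$. Each of the $g$ groups for $W_j$ has weight at least $\omega_j/2$ on one of the sides. Hence one side contains $g'\ge g/2$ disjoint *half-groups* of weight at least $\omega_j/2$. Before the last round of $W_j$, any feasible selections meet at most $g/4\le g'/2$ of them.

Let $h=\lceil\log_2\kappa\rceil$. We build one chain whose owners alternate between the sides. For each $j$ in order, append a *segment* of $2h$ links with parameter $\omega_j$. The $h$ links on the side of the half-groups are owned by independent, uniformly random half-groups. The other $h$ links are owned by the entire opposite side. After the last segment, append one link with parameter $L$, owned by the appropriate side. The length is $\rho\le2h\Phi+1$.

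Let $\mathcal A_j$ be the event that some random link of segment $j$ is still uncrossed at the start of the last round of $W_j$. Suppose that $\mathcal A_1,\dots,\mathcal A_{j-1}$ hold. Then no link of segment $j$ has been tested before $W_j$, so its owners are independent of the history.

Consider the moment at which a random link of segment $j$ becomes the first uncrossed link. Its owner is uniform and independent of the past. Given the player's coins, the sets it would select for as long as this link stays uncrossed are determined. Over the remaining non-final rounds of $W_j$, they meet at most half of the half-groups. So the link is crossed in those rounds with conditional probability at most $1/2$. Applying this to the $h$ random links in turn gives
$$\Pr[\mathcal A_j\mid\mathcal A_1,\dots,\mathcal A_{j-1}]\ge1-2^{-h}\ge1-1/\kappa.$$

There are at most $\Phi/\psi(L)\le2\Phi\sqrt\kappa$ intervals. All the events $\mathcal A_j$ thus hold with probability at least $\exp(-4\Phi/\sqrt\kappa)\ge e^{-2\Phi}$. In that case the final link is uncrossed after round $T$, because at most one link is crossed per round. Lemma 4 with $\zeta=e^{-2\Phi}/4$ yields
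$$\mathcal E_T\le(24h+2)\Phi+12+\ln(64\kappa).\qquad\square$$

### F. Proof of Theorem 3

(a) The definition of $k_i$ gives $L/(2L_i)<4^{k_i}\le4L/L_i$. The expected number of selections of $i$ in a stage is therefore at most
$$1+\sum_{k<k_i}\frac H{2^k}\cdot\frac{4^kL_i}L+\frac H{2^{k_i}}\le1+4H\sqrt{L_i/L}\le1+480K^2\sqrt{L_i/\mu}.$$

(b) Let $n_i=\lfloor\ln(1/\varepsilon)/(48\psi(L_i))\rfloor$. If all $n_i$ vanish, there is nothing to prove. For each $i$ with $n_i\ge1$, take a chain of $2n_i$ links with parameter $L_i$, owned alternately by $\{i\}$ and $\mathcal N\setminus\{i\}$. Assumption 1 makes these owners admissible. Each chain has $e^{-12\rho}\ge\sqrt\varepsilon$.

Apply Lemma 4 with $\zeta=1/8$. For each chain, (8) gives
$$\tfrac12\Pr[\text{unfinished}]-\tfrac18\le16N\kappa\sqrt\varepsilon\le\tfrac18.$$
Chain $i$ is thus finished with probability at least $1/2$, and finishing it requires $n_i$ selections of device $i$. The real algorithm then has $N_i\ge n_i$ with probability at least $3/8$. So $\mathbb EN_i\ge n_i/4$ holds for all $i$ under one distribution of instances. Multiplying by $c_i$, summing and fixing an instance proves the claim. □

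### G. Proof of Theorem 4

Fix a large integer $s$ and let $m_t=2$. For $k=1,\dots,2s$, period $k$ consists of $2^{k-1}$ rounds in which both prices are $2^{-k}$. Let $T_k$ be its last round. A planner with horizon $T_k$ can spend its whole budget in period $k$ on $2^{k-1}$ gradient steps. Hence $\mathcal E^*_{T_k}\ge2^{k-1}\ln(4/3)$.

For each $s<k\le2s$, take a chain of $\lceil2^{k+2}/s\rceil$ links with parameter $L$, owned alternately by the two devices. Apply Lemma 4 to the online algorithm with $\zeta=1/8$.

Let $X_k$ count the player's selections up to round $T_k$. The budget implies $\sum_k2^{-k}X_k\le2$, so some $k>s$ has $\mathbb EX_k\le2^{k+1}/s$. By Markov's inequality, chain $k$ is unfinished after round $T_k$ with probability at least $1/2$. Then (8) gives
$$\mathcal E_{T_k}\le12\psi(L)\lceil2^{k+2}/s\rceil+\ln(512s)=O(2^k/k)=O\big(\mathcal E^*_{T_k}/\log\mathcal E^*_{T_k}\big).\qquad\square$$
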